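# When Fluctuating Traffic Increases Delay: The Multi-Server Form of Ross's Conjecture and a Load Balancing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a scheduler that splits a stream of jobs among stations. Each station has several identical servers, first-come-first-served order, and independent, identically distributed service times with finite mean. With single-server stations, two facts justify searching for one constant vector of routing probabilities: the delay is convex in that vector, and letting a Poisson arrival rate fluctuate cannot reduce the mean wait. The second fact is Ross's conjecture, proved by Rolski. We determine what becomes of both facts with several servers.

First, every increasing, directionally convex function of the queue-length process has an expectation that is supermodular in the set of arrival times. Hence the routing problem is convex for every arrival process independent of the service times and every increasing convex waiting cost.

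Second, Ross's inequality holds for any number of servers when the arrival rate is bounded and positively correlated with the increasing functions of its own past. When the rate is a two-state Markov process, faster switching never increases the delay.

Third, the inequality is false in general. For every $c\ge2$, there are a two-point service distribution and a periodic on–off rate that give a $c$-server queue a strictly smaller mean wait than the constant rate does. A scheduler that merely alternates among identical stations by the clock can therefore beat every constant probabilistic policy. We prove that such examples exist but do not quantify the gain.

## 1. Introduction

Simha and Kurose [18] study a scheduler that sends each job to processor $i$ with probability $x_i$ and tunes these probabilities from measurements. They wish to assume as little as possible about the arrival and service distributions. Two premises remain in their formulation. One is explicit: the mean delay is convex in the policy, so that a gradient method finds a global optimum. The other is implicit: the probabilities ought to settle at constant values.

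Both premises are sound when each destination is a single server. Convexity follows from the Lindley recursion. For Poisson input, the second premise follows from convexity and a conjecture of Ross [16], proved by Rolski [15]: among stationary ergodic arrival rates with a given mean, the constant rate minimizes the mean wait. The destinations of a load balancer, however, are commonly pools of servers. With several servers and general service times, waiting times are not convex functions of the input, and the single-server proofs no longer apply.

In this paper we examine both premises for such pools. Our contributions are as follows.

- We prove that the expected cost of one more job increases with the set of other jobs, for any arrival times, number of servers and service distribution (Theorem 1). This gives convexity of the routing problem for arbitrary arrival processes (Theorem 2).
- We prove the multi-server form of Ross's inequality for bounded, positively dependent rates. We also prove monotonicity in the switching speed for his two-state model (Theorem 3).
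- We disprove the unrestricted inequality for every number of servers other than one (Theorem 4).

Thus the first premise survives in full, while the second survives for positively dependent fluctuations and can fail for periodic ones.

Section 2 defines the problem, and Section 3 reviews earlier approaches. Section 4 states the theorems. Section 5 gives examples and discusses the consequences for on-line optimization, and Section 6 concludes. The proofs are in the appendix.

## 2. Problem Definition

Throughout, "increasing" means nondecreasing, and $a\vee b=\max(a,b)$. The system has $K$ stations and is described as follows.

- *Arrival process.* The arrival times form a random multiset in $[0,\infty)$ with finitely many points in each bounded interval. They are independent of the service times and of the scheduler's random choices. They need not be renewal or stationary, and batches are allowed.

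- *Service requirements.* Station $i$ has $c_i$ identical servers and one first-come-first-served queue. Its service times are independent samples from a distribution on $[0,\infty)$ with finite mean $1/\mu_i$.

- *Scheduling policy.* Under the constant policy $X=(x_1,\dots,x_K)$, each job is sent independently to station $i$ with probability $x_i$.

- *Performance metric.* A job that waits for time $y$ at station $i$ costs $f_i(y)$, where $f_i:[0,\infty)\to[0,\infty)$ is increasing and convex. The choice $f_i(y)=y+1/\mu_i$ measures response time.

Consider one station with $c$ servers and a finite multiset $A=\{a_1\le\dots\le a_n\}$ of arrival times. We write $A+U$ for the union of multisets and $\delta_b$ for a single arrival at time $b$.

Let $w=(w_1,\dots,w_c)$ list the times at which the servers become available. Job $r$ takes a server $i$ whose $w_i$ is minimal, and then

$$
\beta_r=w_i\vee a_r,\qquad w_i\leftarrow\beta_r+S_r. \tag{1}
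$$

Here $\beta_r$ is the start time of the job and $S_r$ is its service time. Starting from $w=0$, define

$$
C_f(A)=E\sum_{r=1}^n f(\beta_r-a_r).
$$

Let $A_i$ be the arrivals sent to station $i$, and put

$$
D_T(X)=\sum_{i=1}^K E\,C_{f_i}(A_i\cap[0,T]),\qquad
D(X)=\limsup_{T\to\infty}\frac{D_T(X)}{T}.
$$

The load balancing problem is

$$
\min_X D(X)\quad\text{s.t.}\quad\sum_i x_i=1,\quad x_i\ge0. \tag{$P_1$}
$$

We allow the value $+\infty$, so no stability constraint is needed. With renewal arrivals, $c_i=1$ and response-time costs, this is the problem of [18], up to division by the arrival rate.

Now suppose that the scheduler receives Poisson traffic and varies $X$ over time, independently of the system. Each station then receives a Poisson stream with a varying intensity $\Lambda(t)$. We use the term *Ross's inequality* for the assertion that such a stream gives at least the mean wait of a Poisson stream with the same average rate.

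## 3. Approaches to Convexity and Comparison

### 3.1 Approaches based on convex recursions or exponential service

In a single-server queue, each waiting time is a maximum of linear functions of the interarrival and service times. This structure underlies the convexity results for Bernoulli routing [6] and for delay cost rates [4]. It also underlies Rolski's theorem [15].

Monotonicity in the speed of a modulating process was developed in [1,2,14]. Meester and Shanthikumar [12] organized such comparisons around directional convexity. Heyman [9] gave a single-server example in which Ross's inequality is an equality, and he disproved a companion conjecture about finite waiting rooms.

For several servers, convexity results are known when service times are exponential [5,11] or constant [8]. The methods do not extend to general service times, because (1) contains a minimum as well as a maximum. Indeed, the mean wait at two servers need not be convex in the service rate [20], and the usual variability comparisons can fail [21].

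### 3.2 Approaches based on interchange

Some multi-server results use the exchangeability of the service times instead. Foss [3] and Wolff [22] showed that taking the first available server is optimal among rules that do not see service times. Weber [19] proved that the mean wait is convex in the number of servers.

Our proof of Theorem 1 belongs to this line of work. Lemma 1 is a version of the Foss–Wolff result, and Lemma 2 extends the diminishing-returns property behind Weber's theorem. Lemma 3 transfers that property from servers to arrivals. The steps from supermodularity to Theorems 2 and 3 follow patterns familiar from [2,12].

Theorem 4 needs a different argument. One ingredient is the known sensitivity of a multi-server queue to rare long jobs, which depends on whether a server can be spared [7,17]. The other is an identity that converts nonconvexity in the *service times* into a gain from modulating the *arrivals*. We know of no published counterpart of Theorems 1, 3 or 4 for several servers with general service times.

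## 4. Constant and Fluctuating Policies

We begin with a single station. Let $Q(t)$ be the number of jobs waiting at time $t$, and let $N(t)$ be the number in the station. Fix times $t_1,\dots,t_k$ and set

$$
Z=\big(Q(t_1),N(t_1),\dots,Q(t_k),N(t_k)\big).
$$

A function $\Phi:\mathbb Z_+^{2k}\to[0,\infty)$ is *directionally convex* if $\Phi(z+y)-\Phi(z)$ is increasing in $z$ for every $y\ge0$. Examples include convex functions of $Q(t)$ and products such as $Q(t_1)Q(t_2)$.

For an increasing, directionally convex $\Phi$, let $F(A,w)=E\,\Phi(Z)$ when the arrivals are $A$ and the initial availability vector is $w$.

**THEOREM 1:** For every number of servers and every service distribution, with independent and identically distributed service times:

(a) $F(A,w)$ is increasing in $A$ and $w$, and supermodular in $w$.

(b) For every $b$, the marginal cost $F(A+\delta_b,w)-F(A,w)$ is increasing in $A$ and $w$.

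(c) For every increasing convex $f\ge0$ and all finite multisets $A,U,V$,

$$
C_f(A+U+V)+C_f(A)\ \ge\ C_f(A+U)+C_f(A+V). \tag{2}
$$

PROOF: (see appendix).

A server that becomes available after all the observation times is effectively absent. Part (a) therefore contains Weber's convexity in $c$. Part (b) shows that an additional server reduces the marginal cost of every job.

**THEOREM 2:** In the model of Section 2, $D_T$ is convex for every $T$, and $D$ is convex. If the stations and their cost functions are identical, then $X=(1/K,\dots,1/K)$ solves $P_1$.

PROOF: (see appendix).

We turn next to fluctuating traffic, and use the following assumptions.

*A1.* The process $\Lambda(t)$ is measurable, nonnegative, bounded and independent of the service times, and $E\Lambda(t)=\lambda$ for every $t$. Given $\Lambda$, the arrivals $A_\Lambda$ are Poisson with intensity $\Lambda$.

*A2.* For every $t$ and every bounded, increasing, measurable functional $g$ of the path of $\Lambda$ on $[0,t]$, we have $\operatorname{Cov}(\Lambda(t),g(\Lambda))\ge0$.

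*A3.* The value of $\Lambda$ is drawn from a fixed distribution at time zero. It is redrawn independently from that distribution at the epochs of a Poisson process of rate $\nu$.

Every stationary two-state Markov process satisfies A3, with $\nu$ equal to the sum of its two transition rates. This is the model in Ross's paper [16]. We write $A_\lambda$ for Poisson arrivals of constant rate $\lambda$.

**THEOREM 3:** Fix any number of servers, any service distribution with finite mean, any increasing convex $f\ge0$, and any horizon $T$.

(a) Under A1 and A2,

$$
E\,C_f(A_\Lambda\cap[0,T])\ \ge\ E\,C_f(A_\lambda\cap[0,T]). \tag{3}
$$

(b) Under A1 and A3, inequality (3) holds and its left side is nonincreasing in $\nu$.

PROOF: (see appendix).

Dividing by $T$ and taking the upper limit gives the long-run versions. With one server, the long-run inequality needs no assumption like A2 [15]. With more servers, some restriction on the rate is necessary.

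**THEOREM 4:** Let $c\ge2$ and $0<\eta<1$. There are a period $\tau>0$ and a service distribution, with two positive values and mean less than $c$, for which the following holds. The long-run mean wait in the $c$-server queue is strictly smaller under Poisson arrivals of intensity

$$
\Lambda(t)=
\begin{cases}
1/\eta,& t \bmod\tau<\eta\tau,\\
0,&\text{otherwise},
\end{cases}
$$

than under Poisson arrivals of intensity 1.

PROOF: (see appendix).

A uniformly distributed phase makes this intensity stationary and ergodic without changing the long-run wait. Hence Rolski's theorem holds for all service distributions if and only if $c=1$.

**COROLLARY:** For every $K\ge2$ and $c\ge2$, there is a system of $K$ identical $c$-server stations with Poisson input in which the following rule has a smaller mean response time than every constant policy: visit the stations cyclically for equal lengths of time, and send every arrival to the station being visited.

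PROOF: Use total arrival rate $K$ and apply Theorem 4 with $\eta=1/K$. By Theorem 2, the best constant policy gives each station Poisson arrivals of rate 1. □

This rule differs from round-robin routing, which counts jobs and thereby makes each stream more regular. The rule in the corollary reads only a clock, and the count of arrivals at a station in any fixed interval remains Poisson.

## 5. Examples and Discussion

### 5.1 Limits of the Convexity Theorem

Theorem 2 concerns the total cost at a station. The mean wait per job need not be convex. Take two servers, unit service times and four simultaneous jobs, each sent to the station with probability $x$. The expected total wait is

$$
4x^3(1-x)+2x^4=4x^3-2x^4,
$$

which is convex on $[0,1]$. Dividing by the expected number of jobs gives $x^2-x^3/2$, which is strictly concave for $x>2/3$.

The assumption of identically distributed service times cannot be dropped, although it is unnecessary for one server. At a two-server station, offer three jobs of length 1 followed immediately by $m$ jobs of length 0. A short job waits for one time unit exactly when at least two long jobs have been admitted. The expected total wait is

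$$
x^3+mx(3x^2-2x^3).
$$

Its second derivative at $x=1$ is $6-6m$, which is negative for $m\ge2$.

### 5.2 Why Periodic Traffic Can Help

Suppose that all service times are close to multiples of the period $\tau$. The order of events then depends on the phases of the arrivals within their periods, and on the small deviations of the service times from those multiples. Compressing the phases by a factor $\eta$ magnifies the relative effect of these deviations by $1/\eta$.

The proof of Theorem 4 makes this precise. Let the service times depend linearly on a parameter $u$, and let them be multiples of $\tau$ at $u=u_1$. Write $L$ for the mean wait under constant traffic and $L_\eta$ for the mean wait under on–off traffic. Then

$$
L_\eta(u_1+\eta t)=(1-\eta)L(u_1)+\eta L(u_1+t)+O(t^3). \tag{4}
$$

On–off traffic thus replaces $L$ by one of its chords. With one server, $L$ is convex, so the chord lies above it. With several servers, $L$ need not be convex. Rare long jobs are nearly harmless when the short jobs leave a server to spare. They are also harmless when they are shortened. Between these two cases they can be very costly.

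The strict inequality survives small perturbations of the arrival and service times, because the cycle costs in the proof are Lipschitz in those times. The service distribution can therefore be given a density, and the intensity can be made smooth and positive.

### 5.3 Consequences for Stochastic Approximation

Theorem 2 supplies the convexity hypothesis of [18] for multi-server stations and dependent arrivals. Any local minimum with finite cost is consequently global. The theorem does not supply the separate hypotheses on derivative estimators that a convergence proof needs.

For Poisson input, Theorem 3 shows that redrawing the policy independently at Poisson epochs is never better than holding it at its mean. The corollary shows that the constant optimum need not be optimal among all policies that depend only on time. Neither statement covers fluctuations that respond to measurements of the queues.

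## 6. Conclusions

We have examined two premises of probabilistic load balancing for stations with several identical servers and general service times. The routing problem is convex for every arrival process independent of the service times. Bounded, positively dependent fluctuations of a Poisson rate never reduce the delay, but periodic fluctuations can reduce it as soon as there is a second server.

Our counterexample comes from a local expansion and gives no useful estimate of the gain. It would be interesting to determine the largest possible relative gain, and to characterize the service distributions for which Ross's inequality holds at every stationary intensity.

## Appendix

Recursion (1) preserves the componentwise order of sorted availability vectors [10]. We use two consequences.

- If each job keeps its own service time, then start times increase with the initial vector, with the service times, and under the insertion of other jobs.
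- If service times are assigned in order of arrival, then start times increase with the arrival times.

Three lemmas precede the proof of Theorem 1. A job that arrives at $a$, starts at $\beta\ge a$ and has length $S$ contributes to $Z$ the vector

$$
e(a,\beta,S)=\Big(\mathbf 1\{a\le t_j\}-\mathbf 1\{\beta\le t_j\},\ \ \mathbf 1\{a\le t_j\}-\mathbf 1\{\beta+S\le t_j\}\Big)_{j\le k}.
$$

This vector is nonnegative and increasing in $\beta$. A sum of such vectors is unchanged if the arrival times are rematched with the pairs $(\beta,S)$, provided that no job starts before it arrives.

The *state* is $(z,w)$, where $z$ is the contribution of the jobs already assigned. Let $R_{a,i,S}(z,w)$ be the state obtained by adding $e(a,w_i\vee a,S)$ to $z$ and replacing $w_i$ by $(w_i\vee a)+S$. This map is increasing in $(z,w)$. Call an index $i$ *minimal* if $w_i=\min_jw_j$.

For arrivals $a_1\le\dots\le a_n$, put $h_{n+1}(z,w)=\Phi(z)$ and

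$$
h_{r,i}(z,w)=E\,h_{r+1}\big(R_{a_r,i,S}(z,w)\big),\qquad h_r=h_{r,i}\ \text{ for a minimal }i.
$$

Each $h_r$ is finite, increasing, and symmetric in the coordinates of $w$. Moreover, $F(A,w)=h_1(0,w)$.

**LEMMA 1:** For all $r$ and $i$, $h_{r,i}\ge h_r$.

PROOF: We use backward induction on $r$. The case $r=n$ follows from the monotonicity of $\Phi$.

Let $r<n$, and suppose that index 1 is minimal and $i=2$. If job $r$ takes server 2, then index 1 remains minimal and job $r+1$ takes server 1. The two start times are

$$
\beta=w_2\vee a_r,\qquad\beta'=w_1\vee a_{r+1}.
$$

Consider instead assigning job $r$ to server 1 and job $r+1$ to server 2. The start times are then

$$
w_1\vee a_r\le\min(\beta,\beta'),\qquad w_2\vee a_{r+1}=\max(\beta,\beta').
$$

The two service times are independent and identically distributed. We may therefore couple the assignments by giving the earlier start the same length in both, and likewise the later start. By rematching, symmetry and monotonicity, the second assignment has an expected value of $h_{r+2}$ no larger than the first. That is,

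$$
h_{r,2}(z,w)\ \ge\ E\,h_{r+1,2}\big(R_{a_r,1,S}(z,w)\big).
$$

By the induction hypothesis, the right side is at least $h_{r,1}(z,w)=h_r(z,w)$. □

**LEMMA 2:** Each $h_r$ has the following properties.

(i) For $y\ge0$, the increment $h_r(z+y,w)-h_r(z,w)$ is increasing in $(z,w)$.

(ii) The increment obtained by raising $w_i$ is increasing in $w_j$ for $j\ne i$.

By (i), an increment in $w_i$ is also increasing in $z$.

PROOF: Both properties hold for $h_{n+1}$. Suppose that they hold for $h_{r+1}$.

They then hold for every $h_{r,i}$. Indeed, $R_{a_r,i,S}$ is increasing, and it carries an increment in $z$, or in $w_j$ with $j\ne i$, to the same increment in its image. This gives (i), and it gives (ii) because every pair of distinct indices contains one other than $i$. It remains to join the functions $h_{r,i}$ together.

For (i), raise one coordinate of $w$ at a time. Its range splits into at most two closed intervals, on each of which one fixed index is minimal. On each interval $h_r$ agrees with a single $h_{r,i}$, so (i) follows.

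For (ii), consider a rectangle in the coordinates $(w_i,w_j)$. Let $v$ be the minimum of the other coordinates, with $v=\infty$ if there are none. Cut both axes at $v$ and at all four endpoints of the rectangle's sides. The second difference over the rectangle is the sum of the second differences over the resulting cells.

In each cell $I\times J$, the intervals $I$ and $J$ either coincide or have disjoint interiors, and $v$ is interior to neither. Hence some index $l$ is minimal at both the lowest and the highest corner. If $v$ lies at or below both intervals, take the index attaining $v$. Otherwise take the index of the lower interval, choosing either one when $I=J$.

Call these two corners $p$ and $p'$, and call the other two $q$ and $q'$. Property (ii) for $h_{r,l}$ and Lemma 1 give

$$
h_r(p)+h_r(p')=h_{r,l}(p)+h_{r,l}(p')
\ \ge\ h_{r,l}(q)+h_{r,l}(q')\ \ge\ h_r(q)+h_r(q').
$$

This proves (ii). □

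Now fix an additional arrival time $b$. For $r=n+1$, or for any $r$ with $b\le a_r$, define

$$
m_r(z,w)=E\,h_r\big(R_{b,i,S}(z,w)\big)-h_r(z,w),\qquad i\text{ minimal}.
$$

This is the cost of inserting the additional job immediately before job $r$. It is nonnegative and symmetric in $w$.

**LEMMA 3:** The function $m_r$ is increasing in $(z,w)$.

PROOF: We again use backward induction on $r$. As before, it suffices to vary one coordinate over a closed interval on which a fixed index, say 1, is minimal.

If the coordinate belongs to $z$, or is $w_j$ with $j\ne1$, then $m_r$ is an average of fixed upward increments of $h_r$ in $z$ and $w_1$. These increase by Lemma 2.

It remains to vary $w_1$. If $r=n+1$, or on the range $w_1\le a_r$, the subtracted term $h_r(z,w)$ does not depend on $w_1$. The other term is increasing in $w_1$.

On the range $w_1\ge a_r$, both the additional job and job $r$ have arrived by the time any server is available. We may exchange their places in the queue, since by rematching this does not change the distribution of the state after both are assigned. Therefore

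$$
m_r(z,w)=E\,m_{r+1}\big(R_{a_r,1,S}(z,w)\big).
$$

The right side is increasing in $w_1$ by the induction hypothesis. □

**PROOF OF THEOREM 1:** Part (a) follows from monotonicity and Lemma 2(ii).

For (b), let jobs $1,\dots,r-1$ be those of $A$ that arrive by time $b$. The marginal cost is the expectation of $m_r$ at the state reached after these jobs. Raising the initial vector, or inserting an arrival at a time $a\le b$, increases that state up to a permutation of the servers. Neither operation changes the later arrivals, which determine the function $m_r$. Lemma 3 therefore gives monotonicity in $w$, and also

$$
F(A+\delta_a+\delta_b,w)-F(A+\delta_a,w)\ \ge\ F(A+\delta_b,w)-F(A,w).
$$

This inequality is symmetric in $a$ and $b$, so the restriction $a\le b$ can be removed. This proves (b). Adding the points of $U$ and $V$ one at a time gives (2) with $F$ in place of $C_f$.

For (c), write

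$$
f(y)=f(0)+\int_{[0,\infty)}(y-v)^+\,\pi(dv)
$$

with a nonnegative measure $\pi$. Later arrivals do not affect earlier start times, so

$$
\sum_r(\beta_r-a_r-v)^+=\int_0^\infty Q_{A\cap[0,t-v]}(t)\,dt,
$$

where the subscript specifies the arrivals. For each $t$ and $v$, the expectation of the integrand satisfies (2). The term $f(0)|A|$ satisfies (2) with equality. Integration proves (c). □

Restricting $\pi$ to $[0,j]$ and letting $j\to\infty$ expresses $f$ as an increasing limit of Lipschitz functions of the same kind. By monotone convergence, we may assume in the next two proofs that $f$ is Lipschitz. Then $C_f(A)=O(|A|^2)$.

**PROOF OF THEOREM 2:** Fix a station and condition on the arrivals in $[0,T]$. The expected cost $\gamma(x)$ at routing probability $x$ is a polynomial in $x$.

Give the jobs independent uniform labels. For $x<x'$ and $y=(x+x')/2$, let $A$, $U$ and $V$ consist of the jobs with labels in $[0,x]$, $(x,y]$ and $(y,x']$, respectively. Both $A+U$ and $A+V$ are distributed as the traffic at routing probability $y$. Thus (2) gives

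$$
\gamma(x)+\gamma(x')\ge2\gamma(y),
$$

and $\gamma$ is convex.

Expectations, sums and upper limits preserve convexity, so $D_T$ and $D$ are convex. For identical stations $D$ is also symmetric. Averaging a policy over all permutations then shows that the equal split is optimal. □

**PROOF OF THEOREM 3:** (a) Given $\Lambda$, let $\Pi_t$ be a Poisson process with intensity $\Lambda$ on $[0,t]$ and intensity $\lambda$ on $(t,T]$. Define

$$
H(t)=E[C_f(\Pi_t)\mid\Lambda],\qquad
g_t(\Lambda)=E[C_f(\Pi_t+\delta_t)-C_f(\Pi_t)\mid\Lambda].
$$

The intensities are bounded and $C_f$ grows at most quadratically. Conditioning on the number of points in an interval of length $\varepsilon$ therefore gives, uniformly in $t$,

$$
H(t+\varepsilon)-H(t)=\int_t^{t+\varepsilon}(\Lambda(y)-\lambda)\,g_y(\Lambda)\,dy+O(\varepsilon^2).
$$

Summing over a partition, letting its mesh tend to zero and taking expectations, we obtain

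$$
EH(T)-EH(0)=\int_0^T\operatorname{Cov}\big(\Lambda(t),g_t(\Lambda)\big)\,dt.
$$

The functional $g_t$ is bounded and depends only on the path up to time $t$. It is increasing by (2), because a Poisson process of larger intensity can be obtained by adding points. Assumption A2 now gives (3).

(b) Condition on the redrawing epochs. Then $\Lambda(t)$ is one of finitely many independent values, and it has mean $\lambda$. An increasing functional is increasing in that value, so its product with $\Lambda(t)-\lambda$ has nonnegative expectation. Thus A3 implies A2.

Increasing $\nu$ adds finitely many independent epochs in $[0,T]$. It suffices to add one, which splits an interval into two parts. Generate the arrivals from the points of a planar Poisson process that lie below the graph of $\Lambda$. Let $G(\xi,\xi')$ be the value of $C_f$ when the levels on the two parts are $\xi$ and $\xi'$, with everything else fixed. By (2),

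$$
G(\xi,\xi)+G(\xi',\xi')\ \ge\ G(\xi,\xi')+G(\xi',\xi).
$$

Take $\xi$ and $\xi'$ to be independent draws. In expectation, the left side is twice the cost before the epoch is added, and the right side is twice the cost afterwards. □

For Theorem 4, fix $c\ge2$, an integer $m\ge\max(c,100)$, and $p=m^{-3/2}$. Each job is independently *long* with probability $p$ and *short* otherwise. For $u\in[0,1]$, the short and long service times are

$$
s(u)=(1-u)\tfrac12+u\,(c-\tfrac12),\qquad
M(u)=(1-u)\,m+u\,(c-\tfrac12).
$$

Let $L(u)$ be the stationary mean wait under Poisson arrivals of rate 1. By Little's law, it is also the mean number waiting.

We first construct regeneration cycles that serve for all $u$ and all the arrival streams under comparison. Divide time into slots of length $\tau$. Write the Poisson arrivals as $\tau(k+\varphi)$, where the slot counts are independent Poisson variables and the phases $\varphi$ are independent and uniform on $[0,1]$. Assign the types, long or short, in order of arrival. The on–off stream is obtained by replacing each $\varphi$ with $\eta\varphi$.

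In a *dominating system*, move each arrival to the end of its slot and use the service times $c-\frac12$ and $m$. End a cycle at a slot boundary whenever all jobs from earlier slots have left this system. By monotonicity, every system under comparison is then empty. The cycles are independent and identically distributed. They depend only on the slot counts and the types, and so are independent of the phases.

The cycle length has an exponential moment. To see this, note that the workloads of the servers in the dominating system differ by at most $m$. When their total exceeds $c(m+\tau)$, no server idles during the next slot. The total then changes by a compound Poisson amount minus $c\tau$. This change has exponential moments, and its mean is negative because $c-\frac12+pm<c$. Below that level, a bounded run of empty slots ends the cycle. The geometric drift criterion [13, Chapter 15] now gives the assertion.

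The number $n$ of jobs in a cycle is at most $c$ times its length, so $n$ has all moments. Each long-run mean wait equals the expected total wait in a cycle divided by the expected cycle length. The denominator is the same for all the systems.

**LEMMA 4:** For sufficiently large $m$, the function $L$ is not convex on $[0,1]$.

PROOF: The value $L(1)$ is the mean wait in a stable $M/D/c$ queue and does not depend on $m$.

To bound $L(0)$, it suffices to consider two servers, since additional servers only reduce waiting. In steady state, let $Y$ be the smaller workload, let $\Delta$ be the difference of the workloads, and put $\ell=EY$. This is the mean wait. At an arrival, $Y$ increases by $J=\min(S,\Delta)$. Rate conservation for $Y^2$ gives

$$
2\ell=E[2YJ+J^2]\ \le\ (1+2pm)\,\ell+\tfrac14+p\,E\Delta^2.
$$

The difference $\Delta$ is at most the length of the last job assigned to the more loaded server. Hence $\Delta\le m$ always, and $\Delta\le\frac12$ unless a long job is present. By Little's law, a long job is present with probability at most $p(\ell+m)$. Therefore

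$$
E\Delta^2\le\tfrac14+m^2p(\ell+m).
$$

Substituting $p=m^{-3/2}$, we obtain

$$
(1-2m^{-1/2}-m^{-1})\,\ell\le\tfrac32,
$$

so $L(0)\le\ell\le2$.

Now choose $u_0\in(0,1)$ with $s(u_0)=c-\frac34$. Then $M(u_0)\ge m/(4c)$. During the first $y<M(u_0)$ time units of a long job's service, the other servers start at most $(c-1)(y/s(u_0)+1)$ jobs. The expected number of arrivals in that time is $y$. The expected queue length at its end is thus at least $y/(4c-3)-c$.

Long jobs start at rate $p$, and at most $c$ of them are in service at once. It follows that

$$
L(u_0)\ \ge\ \frac pc\int_0^{M(u_0)}\Big(\frac{y}{4c-3}-c\Big)\,dy.
$$

The right side has order $\sqrt m$. For large $m$, it exceeds both $L(0)$ and $L(1)$. □

Fix such an $m$. Constants below may depend on $c$, $m$ and $\tau$.

We record one feature of recursion (1) within a cycle. Every start or completion time has the form

$$
a_l+i\,s(u)+j\,M(u),\qquad i,j\ge0,\quad i+j\le n. \tag{5}
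$$

We call job $l$ the *root* of this time. It is the job that began the current busy stretch of the server concerned. Every comparison in (1) is between times with different roots: distinct servers have distinct roots, and an arriving job is its own root. Servers not yet used in the cycle may be given availability $-\infty$.

The total wait in a cycle is a continuous, piecewise linear function of the phases and of $u$. Its Lipschitz constant in $u$ is $O(n^2)$.

**LEMMA 5:** The function $L$ has a Lipschitz derivative. Its second derivative agrees almost everywhere on $[0,1)$ with a right-continuous function $L_2$.

PROOF: Use $\tau=1$, and condition on the slot counts and types in a cycle. Let $g(u)$ be the total wait averaged over the phases. This is the integral of a piecewise linear function over a cube, so $g$ is piecewise polynomial.

For fixed phases, the total wait is affine on $[u-t,u+t]$ unless two times of the form (5) with different roots are within $O(nt)$ of each other at $u$. There are $O(n^2)$ pairs of roots and $O(n^2)$ possible differences of the coefficients. The phases are independent and uniform, so the exceptional event has probability $O(n^5t)$. On that event the second difference is $O(n^2t)$. Hence

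$$
|g(u+t)-2g(u)+g(u-t)|=O(n^7t^2).
$$

Thus $g'$ is Lipschitz, and the right-continuous function $g''(u+)$ is bounded by $O(n^7)$. Since $En^7<\infty$, dominated convergence proves the lemma, with $L_2(u)$ equal to $Eg''(u+)$ divided by the expected cycle length. □

**LEMMA 6:** Let $u_1\in(0,1)$, and suppose that $s(u_1)$ and $M(u_1)$ are integer multiples of $\tau$. Then (4) holds as $t\downarrow0$.

PROOF: Condition on the slot counts and types in a cycle. Let $G(\varphi,t)$ be its total wait when the phase vector is $\varphi$ and the parameter is $u_1+t$. Consider the segment $(\theta\varphi,\theta t)$ for $0\le\theta\le1$. Along it, the difference between two times of the form (5), with roots $l\ne l'$, is

$$
\tau\Big(q+\theta\big(\varphi_l-\varphi_{l'}+\rho t\big)\Big).
$$

Here $q$ is an integer and $|\rho|\le Cn$ for a constant $C$.

Suppose that $|\varphi_l-\varphi_{l'}|<1-Cnt$ for every pair. Then each such difference has constant sign for $0<\theta\le1$. All comparisons in (1) have the same outcomes along the segment, so $G$ is affine on it. In particular,

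$$
G(\eta\varphi,\eta t)=(1-\eta)\,G(0,0)+\eta\,G(\varphi,t). \tag{6}
$$

The supposition fails only when one phase is within $Cnt$ of 0 and another is within $Cnt$ of 1. This has probability $O(n^4t^2)$. Even then, the two sides of (6) differ by only $O(n^2t)$, because (6) holds almost surely at $t=0$ and $G$ is Lipschitz in $t$.

Take expectations and divide by the expected cycle length. Since $En^6<\infty$, we get

$$
L_\eta(u_1+\eta t)=(1-\eta)L^{\circ}+\eta L(u_1+t)+O(t^3).
$$

Here $L^{\circ}$ is the mean wait at parameter $u_1$ when every arrival is moved to the beginning of its slot.

It remains to show that $L^{\circ}=L(u_1)$. Rounding down to a multiple of $\tau$ commutes with maxima, with minima, and with the addition of either service time. The start times in the rounded system are therefore the rounded start times of the Poisson system.

Consequently, the number waiting in the rounded system throughout $[k\tau,(k+1)\tau)$ equals the number waiting in the Poisson system just before $(k+1)\tau$. In steady state the latter has mean $L(u_1)$. Little's law gives $L^{\circ}=L(u_1)$. □

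**PROOF OF THEOREM 4:** By Lemmas 4 and 5, $L_2$ is negative at some point of $(0,1)$. By right-continuity, it is negative at a rational point $u_1\in(0,1)$.

Both $s(u_1)$ and $M(u_1)$ are rational, so we may choose $\tau>0$ of which both are integer multiples. Lemma 6 and Taylor's formula give, as $t\downarrow0$,

$$
\begin{aligned}
L_\eta(u_1+\eta t)-L(u_1+\eta t)
&=(1-\eta)L(u_1)+\eta L(u_1+t)-L(u_1+\eta t)+O(t^3)\\
&=\tfrac12\,\eta(1-\eta)\,L_2(u_1)\,t^2+o(t^2).
\end{aligned}
$$

This is strictly negative for all sufficiently small $t>0$. The service distribution with parameter $u_1+\eta t$ has two positive values and mean less than $c$, as required. □
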